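# How slow can the learning curve of one fixed $\ell_1$-bounded ReLU network be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension $d$, the minimax risk of $\ell_1$-bounded ReLU networks is at least of order $\sqrt{\log(d)/n}$. This has been offered as an explanation of learning curves that decay like $1/\sqrt n$, but the hardest network changes with $n$. We determine which lower bounds can hold for one network at all sample sizes simultaneously. Suppose that the inputs are standard Gaussian, the noise level $\sigma$ is at least the network scale $V$, and $n$ ranges up to a fixed power of a large $d$. Then, at every depth and up to constants, a non-increasing curve $r_n$ is such a lower bound if and only if $r_1\lesssim V^2$ and $\sum_n r_n/\sqrt n\lesssim V\sigma\sqrt{\log d}$. We also study this sum, taken up to $N$, on general finite input domains. In the worst case over domains, it grows by a factor of order $\log\log N$ if the input distribution is unknown. It grows by a factor of order $\log N$ if, in addition, the model is misspecified and the learner must return a network from the class.

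## 1 Introduction

The data requirements of neural networks are studied in two ways. Theory fixes a sample size and searches for the hardest target. Experiments fix a target and vary the sample size. This raises a basic question: can a minimax lower bound be strengthened to a lower bound on an entire learning curve?

Golestaneh, Taheri & Lederer (2025) use both approaches. For deep ReLU networks with an $\ell_1$-budget and Gaussian inputs, they give a minimax lower bound of order $V\sigma\sqrt{\log(d)/n}$. Here $V$ is determined by the budget, and their construction needs $d$ to grow with $n$. They then fit curves $c_1+\alpha/\sqrt n$ to test errors on fixed data sets, where $c_1$ represents the approximation error.

In this paper, we find the strongest version of their bound that is valid for a fixed target. The answer is governed by $\sum_n r_n/\sqrt n$. We call this the *area* of the curve $r$, since it is comparable to the area under $r$ plotted against $\sqrt n$.

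**The contributions are:**

1. For Gaussian inputs and sample sizes polynomial in a large $d$, every non-increasing curve that starts below $cV^2$ and has area at most $cV\sigma\sqrt{\log d}$ is forced on each learner by a single network (Theorem 2.1).
2. This is optimal. For $\sigma\ge V$, one learner has area at most $CV\sigma\sqrt{\log d}$ for all targets, depths, and widths. For smaller $\sigma$, the same holds after subtracting a term of order $V^2\log^5(nd)/n$ from the risk (Theorem 2.2).
3. On general finite input domains, the worst-case area up to $N$ has order $\log\log N$ when the input distribution is unknown. Under misspecification, there are domains on which the Rademacher bound of order $1/\sqrt n$ is attained at every $n\le N$ by one distribution, for each learner that returns a network from the class (Theorem 5.1).

**The broader implication** is that, in the Gaussian model, a single network can be as hard as the worst case on only a bounded number of dyadic scales of $n$. In the regime of Corollary 2.3, the best coefficient in a lower bound $\alpha/\sqrt n$ on a window $n_1\le n\le N$ has order $V\sigma\sqrt{\log d}/\log(N/n_1)$.

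**Other related works.** Minimax lower bounds for $\ell_1$-bounded models include Raskutti, Wainwright & Yu (2011) and Klusowski & Barron (2017). Lower bounds for a fixed distribution, built by superposing hard problems at different scales, appear in Antos, Györfi & Kohler (2000) and in universal learning (Bousquet et al., 2021). Hanneke & Moran (2026) identify $o(n^{-1/2})$ as one of four universal rates in agnostic classification. These lower bounds are asymptotic and are required to hold for infinitely many $n$. Ours hold at every $n\le N$ and identify how difficulty at one sample size trades against difficulty at another.

The closest results concern the Gaussian sequence model. There, Pathak & Zhivotovskiy (2026) and Zadik (2026) identify the integrated error of least squares with the Gaussian width. Zadik also shows that the largest integrated Bayes risk has the same order. The principle behind Theorem 2.2 is thus known in that model. We establish it for deep networks under random design, prove a converse for each individual curve, and determine by how much it fails when the design distribution is unknown.

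**Organisation.** Section 2 states the main results, Section 3 gives the technical tools, and Section 4 proves the main results. Section 5 treats other input distributions, and Section 6 concludes. The appendices contain the cited results and the proofs of the lemmas.

## 2 Problem formulation and main result

We observe independent pairs $(x_i,y_i)$ with

$$y_i=f^*(x_i)+u_i,\qquad x_i\sim\mathcal N(0,I_d),\qquad u_i\sim\mathcal N(0,\sigma^2),$$

where $u_i$ is independent of $x_i$, $\sigma>0$, and $d\ge2$. Let $\phi(t)=\max\{t,0\}$ act entrywise, and let $\|W\|_1$ be the sum of the absolute entries of $W$. The target belongs to the class $\mathcal F$ of networks

$$f(x)=W^L\phi\bigl(\cdots W^1\phi(W^0x)\bigr),\qquad \max_j\|W^0_{j,\cdot}\|_1\le1,\qquad \sum_{l=1}^L\|W^l\|_1\le v_{\mathrm s}.$$

This is the class of Golestaneh et al., with arbitrary finite widths. We put $V=(v_{\mathrm s}/L)^L>0$.

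A *learner* is a sequence of possibly randomized estimators $\hat f_n$, which may depend on $d$, $V$, and $\sigma$. Its learning curve at $f^*$ is

$$R_n(f^*)=\mathbb E\|\hat f_n-f^*\|^2,$$

where $\|\cdot\|$ is the $L_2$-norm of the input distribution. The letters $c,C$ denote positive universal constants, and subscripts indicate any further dependence.

We call a curve $r_1\ge\dots\ge r_N\ge0$ *unavoidable* if for every learner there is one $f^*\in\mathcal F$ with $R_n(f^*)\ge r_n$ for all $n\le N$. Define

$$\mathsf B(r)=\frac{r_1}{V^2}+\frac1{V\sigma\sqrt{\log d}}\sum_{n=1}^N\frac{r_n}{\sqrt n}.$$

**Theorem 2.1 (Lower bound for entire learning curves).** *For every integer $b\ge1$, there are $c_b,d_b>0$ such that the following holds. Assume*

$$d\ge d_b,\qquad N\max\{1,V^2/\sigma^2\}\le d^b. \tag{1}$$

*Then every curve $r_1\ge\dots\ge r_N\ge0$ with $\mathsf B(r)\le c_b$ is unavoidable. More precisely, there is a finite family in $\mathcal F$ such that, for each learner, all but a fraction $1/d$ of its members satisfy $R_n(f^*)\ge r_n$ for all $n\le N$.*

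For $N\ge(\sigma/V)^2\log d$, a constant curve recovers the minimax bound of order $V\sigma\sqrt{\log(d)/N}$. The next theorem shows that this single bound already uses a constant fraction of the available area.

**Theorem 2.2 (Upper bound for the area).** *For all $d\ge2$, $L\ge1$, and $V,\sigma>0$, there is a learner with*

$$\sup_{f^*\in\mathcal F}\sum_{n=1}^\infty\frac{R_n(f^*)}{\sqrt n}\le CV\max\{V,\sigma\}\sqrt{\log d}. \tag{2}$$

*There is also a learner with*

$$\sup_{f^*\in\mathcal F}\sum_{n=1}^\infty\frac1{\sqrt n}\Bigl(R_n(f^*)-\frac{CV^2\log^5(nd)}n\Bigr)_+\le CV\sigma\sqrt{\log d}. \tag{3}$$

**Corollary 2.3 (Unavoidable curves).** *Assume (1).*

*(i) If $\sigma\ge V$, then $\mathsf B(r)\le c_b$ is sufficient and $\mathsf B(r)\le C$ is necessary for $r$ to be unavoidable.*

*(ii) Let $\sigma$ be arbitrary, and let $n_1\le N/2$ be an integer with $n_1\ge(\sigma/V)^2\log d+(V/\sigma)^2\log^9d$. Let $\alpha^*$ be the supremum of all $\alpha$ such that every learner has a target with $R_n(f^*)\ge\alpha/\sqrt n$ for all $n_1\le n\le N$. Then, up to constants depending only on $b$,*

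$$\alpha^*\asymp\frac{V\sigma\sqrt{\log d}}{\log(N/n_1)}.$$

When $N/n_1$ is a fixed power of $d$, the best bound of this form is therefore $V\sigma/\sqrt{n\log d}$. The logarithm moves from the numerator to the denominator.

## 3 Technical results

Let $\mathcal H$ be the set of networks of all depths and widths with $\max_j\|W^0_{j,\cdot}\|_1\le1$ and $\|W^l\|_1\le1$ for every $l\ge1$. Let $\mathcal H_1$ be its subset with one hidden layer. Homogeneity and the inequality of arithmetic and geometric means give $\mathcal F\subset V\mathcal H$.

Let $\nu$ be an input distribution whose coordinates have second moments at most one. Then $\|f\|\le1$ for all $f\in\mathcal H$. Let $G$ be the centered Gaussian process on $L_2(\nu)$ whose covariance is the inner product. Put

$$w_\nu(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}|G(g)|,\qquad A_\nu=1+w_\nu(\{\text{coordinate functions}\})\le1+\sqrt{2\log(2d)}.$$

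**Definition 3.1 (Code).** A code is a countable set $\mathcal T\subset\mathcal H$ with lengths $\ell(g)\ge1$ such that $\sum_{g\in\mathcal T}e^{-\ell(g)}\le1$. We write

$$\ell_f(\epsilon)=\min\{\ell(g):g\in\mathcal T,\ \|g-f\|\le\epsilon\},\qquad\Gamma(f)=\int_0^1\sqrt{\ell_f(\epsilon)}\,d\epsilon.$$

Covering numbers take the worst $f$ separately at each $\epsilon$. In $\Gamma(f)$, the network stays fixed across scales.

**Lemma 3.2 (One code for all depths).** *There is a code, depending on $\nu$, with $\Gamma(f)\le CA_\nu$ for all $f\in\mathcal H$. In particular, $w_\nu(\mathcal H)\le CA_\nu$.*

The next lemma turns a code into a learner. Its second part follows the argument of Barron & Cover (1991). We write $\|\cdot\|_n$ for the empirical $L_2$-norm.

**Lemma 3.3 (From codes to areas).** *Fix a code, a target $f\in\mathcal H$, and $\lambda>0$. Put $\Psi_n=\inf_{g\in\mathcal T}\{\|g-f\|^2+\lambda\ell(g)/n\}$.*

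*(i) It holds that $\sum_{n\ge1}\min\{1,\Psi_n\}/\sqrt n\le32\sqrt\lambda\,\Gamma(f)$.*

*(ii) Let $\lambda\ge4\sigma^2$, and let $\hat f$ minimize $\sum_{i\le n}(y_i-g(x_i))^2+\lambda\ell(g)$ over $\mathcal T$. Then $\mathbb E\|\hat f-f\|_n^2\le2\Psi_n$. If also $\mathbb E(g-f)^4\le2\lambda\|g-f\|^2$ for all $g\in\mathcal T$, then $\mathbb E\|\hat f-f\|^2\le4\min\{1,\Psi_n\}$.*

For the lower bound, we use sign-symmetrized neurons, as Goel et al. (2020) do for computational lower bounds.

**Lemma 3.4 (Orthogonal networks).** *Let $K\ge2$ be even. For $S\subset\{1,\dots,d\}$ with $|S|=K$ and $1\in S$, define*

$$\psi_S(x)=2^{-K}\sum_{s\in\{\pm1\}^S}\Bigl(\prod_{i\in S}s_i\Bigr)\phi\Bigl(\frac1K\sum_{i\in S}s_ix^{(i)}\Bigr)\in\mathcal H_1,$$

*where $x^{(i)}$ is the $i$-th coordinate. Then $|\psi_S(x)|\le|x^{(1)}|/2$. Under $\mathcal N(0,I_d)$, these functions are orthogonal and have a common norm $\kappa\in(0,1]$ that depends only on $K$.*

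The examples in Section 5 use a different family. Fix integers $k_1,\dots,k_{J+1}$ with $k_1\ge4$ and $k_{j+1}\ge4k_j$, and a finite field $\mathbb F$ with $q\ge k_{J+1}$ elements. Let $p=(p_1,\dots,p_{J+1})$ range over the tuples of polynomials over $\mathbb F$ with $\deg p_j<k_j$. For $j\le J$, let $U_j(p_{j+1})\subset\mathbb F$ be a set that takes at most $2^{k_j}$ values as $p_{j+1}$ varies. For points $z=(a,z_1,\dots,z_J)\in\mathbb F^{J+1}$, define

$$S_j(p)=\{z:z_i=p_i(a)\text{ for all }i\le j\},\qquad E_j(p)=\{z\in S_j(p):a\in U_j(p_{j+1})\},$$

$$g_p=\sum_{j=1}^Jk_j^{-1/2}\,\mathbf 1_{E_j(p)}. \tag{4}$$

**Lemma 3.5 (Many scales with bounded width).** *For every distribution $\nu$ on $\mathbb F^{J+1}$, it holds that $w_\nu(\{g_p\}_p)\le C$.*

The constant does not grow with the number $J$ of terms in (4). The reason is that a substantial contribution at a fine scale nearly determines the polynomials at coarser scales.

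## 4 Proofs of the main results

**Proof of Theorem 2.1.** We assign one sparse signal to each block of sample sizes. We then apply Fano's inequality to the set of targets on which the learner beats the curve.

*Step 1: the budget.* Take $K=6b+6$ in Lemma 3.4, and put $M=d^{4b+4}$. For $d\ge4$, we have $M\ge2^{16}$. Set $N_{-1}=0$ and

$$\mu_j=\frac{V}{8\cdot2^j},\qquad N_j=\frac{\sigma^2\log M}{8\kappa^2\mu_j^2}\qquad(j\ge0).$$

Let $J$ be the first index with $N_J\ge N$, and put $r_n=0$ for $n>N$. For $0\le j\le J$, let $\rho_j$ be the largest $r_n$ with $N_{j-1}<n\le N_j$, or zero if there is no such $n$. Define

$$k_j=\bigl\lceil16\rho_j/(\kappa^2\mu_j^2)\bigr\rceil.$$

Since $r$ is non-increasing and $N_j=4N_{j-1}$, we have $\rho_jN_j\le4\sum_{n\le N_j}r_n$ for $j\ge1$. Hence

$$\sum_{j\ge1}\rho_j\sqrt{N_j}\le4\sum_nr_n\sum_{j:N_j\ge n}N_j^{-1/2}\le8\sum_n\frac{r_n}{\sqrt n}.$$

Using 1. the definition of $k_j$, 2. the last display together with the definition of $N_j$, and 3. a small enough $c_b$, we get

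$$\sum_jk_j\mu_j\le\frac V4+\frac{16}{\kappa^2}\sum_j\frac{\rho_j}{\mu_j}\le\frac V4+C_bV\,\mathsf B(r)\le\frac V2. \tag{5}$$

It follows that $\sum_jk_j\le V/(2\mu_J)\le\max\{4,V\sqrt N/\sigma\}\le4d^{b/2}$, where we used $N_{J-1}<N$ if $J\ge1$.

*Step 2: the family.* For large $d$, we have $\binom{d-1}{K-1}\ge4d^{b/2}M$. We can therefore choose distinct functions $\psi_{j,i,m}$ from Lemma 3.4, indexed by $0\le j\le J$, $1\le i\le k_j$, and $1\le m\le M$. For $\omega=(\omega_0,\dots,\omega_J)$ with $\omega_j\in\{1,\dots,M\}^{k_j}$, define

$$f_\omega(x)=\frac V4|x^{(1)}|+\sum_{j=0}^J\mu_j\sum_{i=1}^{k_j}\psi_{j,i,\omega_{j,i}}(x).$$

By (5) and $|t|=\phi(t)+\phi(-t)$, we have $f_\omega\in V\mathcal H_1$. By (5) and Lemma 3.4, we also have $f_\omega\ge0$. For $L\ge2$, we can thus realize $f_\omega$ with a single row $W^1$ of norm at most $v_{\mathrm s}/L$, followed by the scalars $W^2=\dots=W^L=v_{\mathrm s}/L$. So $f_\omega\in\mathcal F$ at every depth.

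*Step 3: one sample size.* Fix a learner and $n\le N$ with $r_n>0$. Let $j$ satisfy $N_{j-1}<n\le N_j$, put $k=k_j\ge1$, and fix all blocks of $\omega$ other than $\omega_j$. Let $D$ be the set of $\omega_j$ with $R_n(f_\omega)<r_n$. We claim that $|D|\le M^{3k/4}$.

Suppose not. A Hamming ball of radius $k/4$ has at most $2^kM^{k/4}$ points. Hence $D$ has a subset $D'$ of size at least $2^{-k}M^{k/2}\ge M^{k/4}$ whose pairwise Hamming distances exceed $k/4$. By orthogonality, the corresponding networks are $2\delta$-separated with $\delta^2=k\kappa^2\mu_j^2/8$.

Let $Q$ be the law of the sample when block $j$ is removed from the target. The Kullback–Leibler divergence from each candidate law to $Q$ equals $nk\kappa^2\mu_j^2/(2\sigma^2)$, which is at most $(k/16)\log M$. Fano's inequality (A1) gives

$$\max_{D'}R_n(f_\omega)\ge\delta^2\Bigl(1-\frac{(k/16)\log M+\log2}{(k/4)\log M}\Bigr)\ge\frac{k\kappa^2\mu_j^2}{16}\ge\rho_j\ge r_n.$$

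This contradicts the definition of $D$.

*Step 4: all sample sizes.* By Step 3, for each $n$, the fraction of $\omega$ with $R_n(f_\omega)<r_n$ is at most $M^{-1/4}$. The union over $n\le N$ has fraction at most $NM^{-1/4}\le1/d$. ∎

**Proof of Theorem 2.2.** After dividing the responses by $V$, we may assume $V=1$ and $f=f^*\in\mathcal H$. We use the code of Lemma 3.2 and the estimator of Lemma 3.3.

Networks in $\mathcal H$ are 1-Lipschitz. For $e=g-f$ with $g\in\mathcal H$, the Gaussian Poincaré inequality therefore gives

$$\mathbb Ee^4\le\|e\|^4+\mathbb E|2e\nabla e|^2\le20\|e\|^2.$$

Lemma 3.3 with $\lambda=10\max\{1,\sigma^2\}$ now proves (2).

For (3), take $\lambda=4\sigma^2$ and $B=\sqrt{8\log(nd)}$. An input leaves the cube $[-B,B]^d$ with probability at most $n^{-4}/4$. By Cauchy–Schwarz, the complement of the cube contributes at most $C/n$ to each $\|e\|^2$.

By Lemma 3.2 and homogeneity, $\mathcal H-f$ has width at most $CB\sqrt{\log d}$ under every distribution on the cube. We apply (A3) conditionally on all $n$ inputs lying in the cube, and we use $\|e\|^2\le4$ on the exceptional events. This yields

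$$R_n(f)\le2\,\mathbb E\|\hat f-f\|_n^2+\frac{C\log^5(nd)}n.$$

The positive part in (3) is thus at most $4\min\{1,\Psi_n\}$, and Lemma 3.3(i) applies. ∎

**Proof of Corollary 2.3.** In (i), sufficiency is Theorem 2.1. Necessity follows from (2) and from the zero estimator, whose risk is at most $V^2$.

For the lower bound in (ii), apply Theorem 2.1 to $r_n=\alpha/\sqrt{\max\{n,n_1\}}$. This curve has area at most $\alpha(2+\log(N/n_1))$, and $r_1\le\alpha V/(\sigma\sqrt{\log d})$. Conversely, (3) shows that every admissible $\alpha$ satisfies

$$\alpha\log(N/n_1)\le CV\sigma\sqrt{\log d}+\frac{C_bV^2\log^5d}{\sqrt{n_1}}\le C_bV\sigma\sqrt{\log d}.\qquad∎$$

## 5 Other input distributions

The experiments of Golestaneh et al. involve an unknown input distribution and an approximation error. We show that each of these can change the answer.

Normalize $V=\sigma=1$. For a finite domain $\mathcal X\subset[-1,1]^d$, put $A(\mathcal X)=\sup_\nu A_\nu$, where $\nu$ ranges over the distributions on $\mathcal X$. By Lemma 3.2 and (A4), least squares over $\mathcal F$ has excess risk at most $CA(\mathcal X)/\sqrt n$ whenever the regression function is bounded by 2. This gives an area of at most $CA(\mathcal X)\log N$ up to $N$.

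**Theorem 5.1 (Unknown inputs and misspecification).** *Fix any depth $L$.*

*(i) If the input distribution on $\mathcal X$ is known, there is a learner with $\sum_{n\ge1}R_n(f^*)/\sqrt n\le CA(\mathcal X)$ for all $f^*\in\mathcal F$.*

*(ii) There is one learner such that, for all input distributions on $\mathcal X$, all $f^*\in\mathcal F$, and all $N\ge16$,*

$$\sum_{n\le N}R_n(f^*)/\sqrt n\le CA(\mathcal X)\log\log N.$$

*(iii) For all $A\ge1$ and $N\ge16A^4$, there are $d$ and $\mathcal X$ with $A(\mathcal X)\le CA$ such that every learner has an input distribution and a target $f^*\in\mathcal F$ with*

$$\sum_{n\le N}R_n(f^*)/\sqrt n\ge cA\log\log N.$$

*(iv) For all $A\ge1$ and $N\ge1$, there are $d$ and $\mathcal X$ with $A(\mathcal X)\le CA$ such that the following holds for the misspecified model $y=2+u$. Every learner that returns the weights of a network in $\mathcal F$ has one input distribution with*

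$$\mathbb E(y-\hat f_n(x))^2\ge\min_{f\in\mathcal F}\mathbb E(y-f(x))^2+c\min\{1,A/\sqrt n\}\quad\text{for all }n\le N.$$

Part (iv) gives a curve of exactly the fitted form $c_1+\alpha/\sqrt n$ as a lower bound. The domains in (iii) and (iv) are specially constructed and have very large $d$. These parts make no claim about the full cube.

**Proof.** *Part (i).* Apply Lemmas 3.2 and 3.3 with $\lambda=4$, using $|g-f^*|\le2$.

*Part (ii).* Write $A=A(\mathcal X)$. Choose an integer $n_0$ with $4A^2\le n_0\le CA^2\log^{12}(2A)$ such that $n\ge A^2\log^{12}(2n)$ for all $n\ge n_0$. For $n<2n_0$, use least squares, whose risk is at most $C\min\{1,A/\sqrt n\}$. These sample sizes contribute at most $CA$ if $N\le A^2$. Otherwise, they contribute at most $CA\log(2n_0/A^2)\le CA\log\log N$.

Put $n_{i+1}=\lceil n_i^{3/2}/A\rceil$, and let $\nu_i$ be the empirical distribution of the first $n_i$ inputs. Throughout the epoch $2n_i\le n<2n_{i+1}$, use the code of Lemma 3.2 for $\nu_i$. Run the estimator of Lemma 3.3 with $\lambda=4$ on the remaining $n-n_i\ge n/2$ observations. By (A3),

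$$\Delta=\sup_{g\in\mathcal H}\bigl(\|g-f^*\|^2-2\|g-f^*\|_{L_2(\nu_i)}^2\bigr)\ge0$$

satisfies $\mathbb E\Delta\le CA^2\log^3(2n_i)/n_i$. Given $\nu_i$, the risk is at most $4\Delta+8\min\{1,\Psi_n\}$, where $\Psi_n$ is computed in $L_2(\nu_i)$. By Lemma 3.3(i), the epoch contributes at most

$$CA+C\sqrt{n_{i+1}}\,\mathbb E\Delta\le CA\bigl(1+(A^2/n_i)^{1/4}\log^3(2n_i)\bigr)\le CA.$$

Since $n_i/A^2\ge4^{(3/2)^i}$, at most $C\log\log N$ epochs begin by time $N$.

*The domains for (iii) and (iv).* Let $m$ be a power of two in $(A^2/2,A^2]$. We use (4) with $k_j=m\tau_j$, where $\tau_1=4$ and $\tau_{j+1}\ge4\tau_j$. Define the input $x(z)$ to have one coordinate $x^{(p)}=\sqrt m\,g_p(z)\in[0,1]$ for each $p$, and let $\mathcal X$ be the set of these inputs. Lemma 3.5 gives $A(\mathcal X)\le CA$. Each coordinate is non-negative, so on $\mathcal X$ it equals a network in $\mathcal F$ of width one.

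Under the input distribution $P_p$, the location $a$ is uniform on $\mathbb F$ and $z_j=p_j(a)$ for all $j\le J$. We draw $p$ uniformly and allow the learner to see $z$, which can only help it.

*Part (iii).* Take $\tau_{j+1}=2\tau_j^2$, and let $J$ be the last index with $m\tau_J^2\le N$. Since $2\tau_j=8^{2^{j-1}}$ and $N/m\ge4\sqrt N\ge16$, we have $J\ge1$ and $J\ge c\log\log N$. Let $q=2^{k_{J+1}}$, and identify field elements with bit strings.

For each $j\le J$, partition $\mathbb F$ into $k_j$ equal cells. Let $\xi_j\in\{0,1\}^{k_j}$ consist of the first $k_j$ bits of the coefficient of $a^{k_{j+1}-1}$ in $p_{j+1}$. Let $U_j(p_{j+1})$ be the union of the cells whose bit is one. We take the target $f^*=x^{(p)}$, which equals $\sum_j\tau_j^{-1/2}\mathbf 1\{a\in U_j(p_{j+1})\}$ on the support of $P_p$.

Fix $j\le J$ and $n\le m\tau_j^2=k_{j+1}/2$. Reveal all $p_i$ with $i\ne j+1$, the $n$ training points $z$, and the test point. The values of a uniform polynomial of degree less than $k_{j+1}$ at fewer than $k_{j+1}$ locations are independent of its top coefficient. This is the fact behind Shamir's (1979) secret sharing. Since $n+1<k_{j+1}$, the vector $\xi_j$ is still uniform.

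Suppose that $n'$ training points lie in the cell of the test point. Their responses are the only information about the bit of that cell. The two possible laws of these responses have total variation distance at most $\frac12\sqrt{n'/\tau_j}$. Because $\mathbb En'=n/k_j\le\tau_j$, every guess of the bit is wrong with probability at least $1/4$. The risk averaged over $p$ is therefore at least $1/(16\tau_j)$.

The window $m\tau_j^2/4<n\le m\tau_j^2$ thus contributes at least $3\sqrt m/64$ to the average area. The $J$ windows are disjoint, so some $p$ has area at least $cA\log\log N$.

*Part (iv).* Take $\tau_j=4^j$ and $U_j\equiv\mathbb F$. Choose $J$ with $k_J>N$, so that $q\ge4k_J>4N$. Every coordinate is at most $\gamma=1-2^{-J}$, and $x^{(p)}=\gamma$ on the support of $P_p$.

For $x\ge0$, a network in $\mathcal F$ satisfies $f(x)\le|W^L|\cdots|W^0|x$, with absolute values taken entrywise. Hence $f(x)\le\sum_{p'}\theta_{p'}x^{(p')}\le\gamma$ for a probability vector $\theta$ determined by the weights. In particular, $x^{(p)}$ is an optimal network under $P_p$. If $p_j'\ne p_j$, then $P_p(S_j(p'))\le k_j/q\le1/2$. For every $j\le J$, the excess risk of $f$ therefore satisfies

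$$\mathbb E\bigl[(\gamma-f)(4-\gamma-f)\bigr]\ge2\sum_{p'}\theta_{p'}\,\mathbb E\bigl[\gamma-x^{(p')}\bigr]\ge2^{-j}\,\theta\{p':p_j'\ne p_j\}.$$

Given $n\le N$, let $j$ be the first index with $k_j>n$. Conditionally on the sample, $p_j$ is uniform on at least $q$ polynomials. For the learner's vector $\hat\theta$, the average of $\mathbb E\,\hat\theta\{p':p'_j=p_j\}$ over $p$ is thus at most $1/q$. This expectation exceeds $1/2$ for at most a fraction $2/q$ of the $p$.

Since $2N/q<1$, one $p$ avoids these exceptions for all $n\le N$. Its excess risk is at least $2^{-j-1}\ge\frac14\min\{1,\sqrt{m/n}\}$. ∎

## 6 Conclusion

For Gaussian inputs, $\sigma\ge V$, and sample sizes polynomial in a large dimension, the lower bound of Golestaneh et al. extends to exactly the curves with bounded $\mathsf B(r)$, up to constants. In that model, their rate $\sqrt{\log(d)/n}$ cannot be forced by one target over many scales. On other domains, an unknown input distribution permits an extra factor $\log\log N$ in the area, and misspecification permits a full $1/\sqrt n$ curve for learners confined to the class.

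Our upper bounds use computationally inefficient estimators, so they do not constrain the curves produced by gradient methods. We leave open whether the effects in Theorem 5.1(iii) and (iv) also occur on domains with $A(\mathcal X)\asymp\sqrt{\log d}$.

## A Further technical results

We use the following known results.

**(A1) Fano's inequality** (Wainwright, 2019, Section 15.3). Suppose that $m\ge2$ targets are $2\delta$-separated, and that their sample laws have Kullback–Leibler divergence at most $I$ to a common law. Then every estimator has squared risk at least $\delta^2(1-(I+\log2)/\log m)$ at one of them.

**(A2) Majorizing measures** (Talagrand, 2014, Chapter 2). A class $\mathcal G\subset L_2(\nu)$ has subsets $T_m$ with $|T_m|\le2^{2^m}$ and

$$\sup_{f\in\mathcal G}\sum_{m\ge0}2^{m/2}\operatorname{dist}(f,T_m)\le Cw_\nu(\mathcal G).$$

Giving the new elements of $T_m$ the length $2^{m+1}$ yields a code in $\mathcal G$ with $\sup_{\mathcal G}\Gamma\le C(1+w_\nu(\mathcal G))$. Conversely, Fernique's chaining bound gives $w_\nu(\mathcal H)\le C\sup_{\mathcal H}\Gamma$ for every code. See Chu & Raginsky (2026) for the coding viewpoint.

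In (A3) and (A4), let $\mathcal G$ satisfy $w_\nu(\mathcal G)\le A$ for every finitely supported $\nu$. Then $\mathcal G$ is uniformly bounded by $\sqrt{\pi/2}\,A$, and its worst-case Rademacher complexity is at most $\sqrt{\pi/2}\,A/\sqrt n$.

**(A3) Optimistic rates** (Srebro, Sridharan & Tewari, 2010, Theorem 1, for the squared loss). For every input distribution, with probability at least $1-1/n$,

$$\|g\|^2\le2\|g\|_n^2+CA^2\log^3(2n)/n\quad\text{for all }g\in\mathcal G.$$

**(A4) Least squares.** Let $A\ge1$, let $\mathcal G$ take values in $[-1,1]$, and let $y=\eta(x)+u$ with $|\eta|\le2$ and independent standard Gaussian noise. A minimizer of the average squared error over $\mathcal G$, up to tolerance $1/n$, has expected excess risk at most $CA/\sqrt n$. This is the standard consequence of symmetrization and contraction (Wainwright, 2019, Chapters 4 and 5).

**(A5) VC classes** (van der Vaart & Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.8). If a family of sets has VC dimension at most $v$ and each set has measure at most $\pi\le1$, then their indicators have width at most $C\sqrt{v\pi\log(e/\pi)}$.

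## B Proofs

### B.1 Proof of Lemma 3.2

*Step 1: one hidden layer.* The Sudakov–Fernique inequality gives

$$w_\nu(\mathcal H_1)\le2\,\mathbb E\sup_{\|v\|_1\le1}G(\phi(v^\top x))\le2\,\mathbb E\sup_{\|v\|_1\le1}G(v^\top x)\le2A_\nu.$$

By (A2), there is a code $\ell^0$ in $\mathcal H_1$ with $\int_0^1\sqrt{\ell^0_g(\epsilon)}\,d\epsilon\le CA_\nu$ for all $g\in\mathcal H_1$.

*Step 2: removing late layers.* Let $f\in\mathcal H$ have $L\ge2$ hidden layers, and let $h^l_j\ge0$ be the function computed by unit $j$ of layer $l$. The weight constraints imply two facts:

- The sums $\Sigma_l=\sum_j\|h_j^l\|$ satisfy $1\ge\Sigma_2\ge\Sigma_3\ge\cdots$.
- Changing every unit of one layer by at most $\epsilon$ in norm changes the output by at most $\epsilon$.

We show that the units become nearly proportional at an exponential rate. The idea of cutting a network at an almost rank-one layer is due to Golowich, Rakhlin & Shamir (2018).

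For $l\ge2$, let $h^l_*$ be a unit of largest norm, and put $\rho_l=\max_j\operatorname{dist}(h_j^l,\mathbb Rh_*^l)\le\Sigma_l$. If $h^l_*=0$, all later layers vanish. Otherwise, the projection of $h_j^l$ is $\beta_jh_*^l$ with $\beta_j\in[0,1]$. Let $t_i$ be the $\ell_1$-norm of row $i$ of $W^l$ without the column of $h_*^l$, and let $t=\sum_it_i\le1$. Then $h_i^{l+1}$ is within $t_i\rho_l$ of $\phi(\sum_jW_{ij}^l\beta_j)\,h^l_*$.

The sine of the angle between lines satisfies the triangle inequality. For every non-zero unit $h_i^{l+1}$ other than $h_*^{l+1}$, this gives

$$\operatorname{dist}(h_i^{l+1},\mathbb Rh_*^{l+1})\le\|h_i^{l+1}\|\sin\angle(h_i^{l+1},h_*^l)+\|h_*^{l+1}\|\sin\angle(h_*^{l+1},h_*^l)\le t\rho_l.$$

Hence $\rho_{l+1}\le t\rho_l$. If $t>1/2$ and $M_1\ge M_2$ are the two largest norms in layer $l$, then

$$\Sigma_{l+1}\le(1-t)M_1+tM_2\le\Sigma_l/2.$$

In either case, $\rho_{l+1}\Sigma_{l+1}\le\rho_l\Sigma_l/2$. Therefore $\rho_k^2\le2^{2-k}$ for $2\le k\le L$.

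Replace the units of layer $k$ by their projections. By homogeneity, the output becomes $\beta h_*^k$ with $|\beta|\le1$. Thus $f$ is within $2^{1-k/2}$ of a network in $\mathcal H$ with $k$ hidden layers and the same $W^0$ and $W^1$.

*Step 3: describing $f$ at scale $\epsilon=2^{-s}$, $s\ge0$.* Write $h_j^2=\phi(a_jg_j)$ with $g_j\in\mathcal H_1$, $a_j\ge0$, and $\sum_ja_j\le1$. These objects do not depend on $s$. Put $k=2s+2$ and $\eta=\epsilon/k$, and make three changes.

1. If $L>k$, reduce the depth to $k$ by Step 2. The error is at most $\epsilon$.
2. Round the entries of $W^2,W^3,\dots$ toward zero to multiples of $\eta$. Since $\Sigma_l\le1$, each matrix causes an error of at most $\eta$, and the total is at most $\epsilon$. Delete the units of layers $l\ge2$ whose outgoing weights are now zero. At most $1/\eta$ units remain in each of these layers.
3. Round each remaining $a_j$ down to a multiple of $\epsilon$. If $a_j\ge\epsilon$, replace $g_j$ by a shortest $\ell^0$-code word within distance $\epsilon/a_j$. The error is at most $2\epsilon$.

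The result lies in $\mathcal H$ and is within $4\epsilon$ of $f$. Call its depth, rounded matrices, and rounded $a_j$ its *skeleton*. Each rounded matrix is a sum of at most $1/\eta$ matrices with a single entry $\pm\eta$. After padding with zeros, it has at most $(2\eta^{-2}+1)^{1/\eta}$ possible values. Hence there are at most $\exp(C(s+1)^32^s)$ skeletons at scale $s$.

Give every network of this form the length $C'(s+1)^32^s$ plus the $\ell^0$-lengths of its code words, using the shortest description if there are several. For large $C'$, the weights $e^{-\ell}$ sum to at most $1/2$. Adding the code words of $\mathcal H_1$ with lengths $\ell^0+1$ gives a code, which also covers the case $L=1$.

*Step 4: summing over scales.* By 1. monotonicity of $\ell_f$, 2. Step 3 and subadditivity of the square root, 3. monotonicity of $\ell^0_{g_j}$, and 4. Step 1, we obtain

$$\begin{aligned}\Gamma(f)&\le4\sum_{s\ge0}2^{-s}\sqrt{\ell_f(4\cdot2^{-s})}\\&\le C+4\sum_j\ \sum_{s:\,2^{-s}\le a_j}2^{-s}\sqrt{\ell^0_{g_j}(2^{-s}/a_j)}\\&\le C+8\sum_ja_j\int_0^1\sqrt{\ell^0_{g_j}(\epsilon)}\,d\epsilon\\&\le CA_\nu.\end{aligned}$$

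The bound on the width follows from (A2). ∎

### B.2 Proof of Lemma 3.3

For (i), assume $\Gamma(f)<\infty$ and put $t_s=\lambda4^s\ell_f(2^{-s})$. This sequence increases to infinity. For $t_{s-1}\le n<t_s$, we have $\Psi_n\le8\cdot4^{-s}$. For $n<t_0$, we use the bound one. Since $\sum_{n<t}n^{-1/2}\le2\sqrt t$, the sum is at most

$$16\sum_{s\ge0}4^{-s}\sqrt{t_s}=16\sqrt\lambda\sum_{s\ge0}2^{-s}\sqrt{\ell_f(2^{-s})}\le32\sqrt\lambda\,\Gamma(f).$$

For (ii), the minimizer exists because only finitely many code words have length below a given bound. Write $e=g-f$ and $Z_i(g)=e(x_i)^2-2u_ie(x_i)$. Since $\lambda\ge4\sigma^2$,

$$\mathbb E\bigl[\exp(-Z_i(g)/\lambda)\mid x_i\bigr]\le\exp\bigl(-e(x_i)^2/(2\lambda)\bigr).$$

Under the fourth-moment condition, the mean of the right-hand side is at most

$$1-\frac{\|e\|^2}{2\lambda}+\frac{\mathbb Ee^4}{8\lambda^2}\le\exp\bigl(-\|e\|^2/(4\lambda)\bigr).$$

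Put $D(g)=n\|e\|_n^2/2$ for the first claim and $D(g)=n\|e\|^2/4$ for the second. In both cases,

$$\mathbb E\sum_{g\in\mathcal T}\exp\Bigl(\frac{D(g)-\sum_iZ_i(g)-\lambda\ell(g)}\lambda\Bigr)\le1.$$

Keep only the term of $\hat f$, and use that $\hat f$ minimizes $\sum_iZ_i(g)+\lambda\ell(g)$. Jensen's inequality then gives $\mathbb ED(\hat f)\le n\|g-f\|^2+\lambda\ell(g)$ for each fixed $g\in\mathcal T$. Together with $\|\hat f-f\|^2\le4$, this proves both claims. ∎

### B.3 Proof of Lemma 3.4

Pairing the terms with $s_1=\pm1$ gives $|\psi_S(x)|\le|x^{(1)}|/K$. If $i\in S\setminus S'$, then $\psi_S\psi_{S'}$ is odd in $x^{(i)}$, which proves orthogonality. The norms agree by symmetry.

At the all-ones vector, $2^KK\psi_S$ is the $K$-th forward difference of $j\mapsto\phi(2j-K)$ at zero. The second difference of this sequence is $2\cdot\mathbf 1\{j=K/2-1\}$, so the value is $\pm2\binom{K-2}{K/2-1}\ne0$. Continuity gives $\kappa>0$. ∎

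### B.4 Proof of Lemma 3.5

Write $G(E)=G(\mathbf 1_E)$, and let $\nu_a$ be the mass of the points with location $a$. We split each $E_j(p)$ along the set $\Lambda_j=\{z:\nu_a\le1/k_j\}$ of points with light locations. Maxima over empty sets are zero.

*Step 1: heavy locations.* For fixed $a$ and $j$, the restrictions of the sets $E_j(p)$ to location $a$ are pairwise equal or disjoint. The expected maximum of $|G|$ over them is thus at most $\sqrt{\nu_a}$. The parts outside the $\Lambda_j$ contribute at most

$$\sum_a\sqrt{\nu_a}\sum_{j:\,k_j^{-1/2}<\sqrt{\nu_a}}k_j^{-1/2}\le2\sum_a\nu_a=2.$$

*Step 2: one scale.* The family $\{E_j(p)\}_p$ has VC dimension less than $2k_j$. To see this, suppose that $2k_j$ points are shattered. They lie in a common $S_j(p)$, and they have distinct locations because otherwise two of them could not be separated. Any $E_j(p')$ that contains at least $k_j$ of them has $p_i'=p_i$ for all $i\le j$. So at most $2^{k_j}$ subsets of size at least $k_j$ are cut out. There are more than $2^{2k_j-1}$ such subsets, which is a contradiction.

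Put $\pi_j(p)=\nu(S_j(p)\cap\Lambda_j)$. For integers $t\ge0$, define

$$X_{j,t}=k_j^{-1/2}\max\bigl\{|G(E_j(p)\cap\Lambda_j)|:\pi_j(p)\le2^{-t}\bigr\}.$$

By (A5), $\mathbb EX_{j,t}\le C\sqrt{(t+1)2^{-t}}$. By the Gaussian Poincaré inequality, $\operatorname{Var}X_{j,t}\le2^{-t}/k_j$. Since $\sum_jk_j^{-1/2}\le1$,

$$\mathbb E\max_jX_{j,t}\le\max_j\mathbb EX_{j,t}+\sum_j\sqrt{\operatorname{Var}X_{j,t}}\le C\sqrt{(t+1)2^{-t}}. \tag{6}$$

*Step 3: short lists.* This step is the usual Johnson-type counting argument. Suppose that $j'=j+t+3\le J$. Let $\mathcal L_{j,t}$ be the set of tuples $(p_1,\dots,p_{j+1})$ with $\nu(S_{j+1}(p)\cap\Lambda_{j'})>2^{-t-1}$.

Two different tuples agree at fewer than $k_{j+1}$ locations. The corresponding sets therefore intersect in mass at most $k_{j+1}/k_{j'}\le4^{-t-2}$. A union of $2^{t+2}$ such sets would have mass greater than $2-1/2$, so $|\mathcal L_{j,t}|<2^{t+2}$.

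Define $Y_{j,t}$ like $X_{j,t}$, with the further restriction $(p_1,\dots,p_{j+1})\in\mathcal L_{j,t}$, and set $Y_{j,t}=0$ if $j'>J$. Each tuple determines $E_j(p)$. The bound for the maximum of finitely many Gaussian variables gives

$$\sum_j\mathbb EY_{j,t}\le C\sum_jk_j^{-1/2}\sqrt{(t+1)2^{-t}}\le C\sqrt{(t+1)2^{-t}}. \tag{7}$$

*Step 4: all scales.* For fixed $p$, the mass $\pi_j(p)$ is non-increasing in $j$. The indices with $2^{-t-1}<\pi_j(p)\le2^{-t}$ thus form an interval. If $j$ lies in this interval but is not among its last $t+3$ elements, then $j'$ lies in it too, and so $(p_1,\dots,p_{j+1})\in\mathcal L_{j,t}$. Indices with $\pi_j(p)=0$ contribute nothing. Hence, for all $p$,

$$\sum_jk_j^{-1/2}|G(E_j(p)\cap\Lambda_j)|\le\sum_{t\ge0}\Bigl((t+3)\max_jX_{j,t}+\sum_jY_{j,t}\Bigr).$$

By (6) and (7), the right-hand side has expectation at most $C\sum_t(t+1)^{3/2}2^{-t/2}\le C$. Adding the bound from Step 1 completes the proof. ∎
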